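# A Sharp Threshold for Steady Activity in Discrete-Time Gaussian Networks of Perfect Integrate and Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time network of Soula, Beslon and Mazet: $N$ integrate and fire neurons with threshold $\theta$ and independent centered Gaussian weights of variance $\phi^2/N$, left alone after a stimulation. For neurons with no leak and no floor on the potential, we prove that the mean field equations, with all temporal correlations kept, have an active steady state if and only if $\phi>\sqrt2\,\theta$. The same constant governs large finite networks, with high probability. Below it, for any $\alpha<1$, a stimulation computed from at most $N^\alpha$ products with the weight matrix yields a bounded number of spikes per neuron in $N^\alpha$ steps. Above it, a stimulation computed from boundedly many such products keeps a fixed positive fraction of the neurons firing for any prescribed number of steps. This construction extends to weak leaks and arbitrary floors. We also give an interval of couplings on which, with a floor at zero and a weak random stimulation, the formula derived from independence predicts death while the infinite network survives.

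## 1 Introduction

A recurrent network can go on firing after its input has been removed. When excitation and inhibition cancel on average, only the heterogeneity of the synapses can support this activity. How much heterogeneity is needed?

Soula, Beslon and Mazet (2004), hereafter SBM, studied this question with a recursion for the average activity. For neurons without memory they obtained the death criterion $\phi\lesssim2.08\,\theta$. For neurons with memory they had to assume that successive charges are independent, and they accounted for a floor at zero by halving the decay factor. Their simulations contradicted the recursion on an interval of couplings, which they expected to disappear in large networks.

For the same model with a leak, Cessac (2008) proved that the dynamics is generically periodic. His explicit death criterion needs $\phi=O(N^{-1/2})$, and he located the transition numerically. Mean field limits on bounded time intervals are known for noisy networks (Moynot & Samuelides, 2002; Samuelides & Cessac, 2007), and a continuous-time spiking model is discussed by Grazieschi et al. (2019).

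In physics, Kadmon and Sompolinsky (2015) found that threshold-linear rate networks become chaotic at gain $\sqrt2$. Our constant comes from the same Gaussian integral. Wieland et al. (2015) used the self-consistency of input and output statistics to locate a transition in the variability of perfect integrators. For excitable neurons with Gaussian weights, self-sustained activity is reported to appear with a jump (Tönjes et al., 2026).

However, we know of no published proof of an exact critical coupling for the SBM network with memory. We give one for the perfect integrator, with no independence hypothesis. The self-consistent covariance is not explicit, and we do not compute it. Death follows from a time scale on which all spike counts grow almost linearly. Activity follows from a fixed point argument, together with a procedure that installs the fixed point in a finite network. This procedure uses the weights: we do not prove that a random stimulation ignites the network just above $\sqrt2\,\theta$.

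After describing the model, we prove the two halves of the threshold and examine the steady states near it. We then compare with the SBM recursion. Finally, we treat weights with a positive mean, and show that some restriction on the stimulation is necessary below the threshold.

## 2 The neural model

The weights $W_{ij}$ are independent with law $\mathcal N(0,\phi^2/N)$, where $\phi>0$. Fix a threshold $\theta>0$, a decay factor $0<\gamma\le1$ and a floor $-b$, with $b\in[0,\infty]$. Put $R_b(v)=0$ for $v\ge\theta$ and $R_b(v)=\max(v,-b)$ for $v<\theta$. The dynamics is

$$
s_i(t)=\mathbf 1\{V_i(t)\ge\theta\},\qquad h(t)=Ws(t),\qquad V_i(t+1)=\gamma R_b(V_i(t))+h_i(t). \tag{1}
$$

The number of firing neurons is $X_t=\sum_i s_i(t)$. The *perfect integrator* is the case $\gamma=1$, $b=\infty$.

A *stimulation* is a choice of $V(0)\in\mathbb R^N$. It *uses $k$ probes* if it is a measurable function of auxiliary randomness, independent of $W$, and of $k$ products $Wv_1,\dots,Wv_k$. Each $v_j$ may depend on that randomness and on the previous products. The SBM stimulation sets $V_i(0)=\theta$ with probability $x_0$ and $V_i(0)=0$ otherwise, so it uses no probe. Driving the network for $k$ steps with currents independent of $W$ uses $k$ probes.

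A *steady state* is a stationary process $(V_t,s_t,h_t)_{t\in\mathbb Z}$ such that

$$
s_t=\mathbf 1\{V_t\ge\theta\},\qquad V_{t+1}=\gamma R_b(V_t)+h_t, \tag{2}
$$

and such that $h$ is centered Gaussian with

$$
\mathbb E\,h_0h_t=\phi^2\,\mathbb E\,s_0s_t. \tag{3}
$$

These are the usual dynamic mean field equations. The state is *active* if $x=\mathbb Es_0>0$. For the perfect integrator, and only then, we allow $V_t=-\infty$. This value represents the neurons whose potential has drifted away under a negative mean input.

Throughout, $Z$ is standard normal, $Q(u)=\mathbb P(Z\ge u)$, and $p_\phi(y)=Q(\theta/(\phi\sqrt y))$, with $p_\phi(0)=0$. For vectors, $\|u\|_q=(N^{-1}\sum_i|u_i|^q)^{1/q}$, and inequalities and maxima are coordinatewise. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. "With high probability" refers to $N\to\infty$.

## 3 General study

We replace the independence hypothesis by Gaussian conditioning, as used by Bolthausen (2014) and, for adaptive matrix queries, by Simchowitz et al. (2018). The two lemmas below are standard and are proved in Appendix A.

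**Lemma 1.** *Let $G$ be a matrix of independent standard normal entries. Let $y_1,\dots,y_k$ be orthonormal, each $y_j$ being a function of auxiliary randomness and of $Gy_1,\dots,Gy_{j-1}$. Then the $Gy_j$ are independent standard normal vectors, independent of the auxiliary randomness.*

**Lemma 2.** *Let $E$ be the span of $k$ probes $v_1,\dots,v_k$.*

*(a) Let $0<\alpha<1$, $q=2/\alpha$, $\kappa>\phi/\sqrt2$ and $k\le3N^\alpha$. There is $K=K(\alpha,\phi)$ such that, with high probability, every $u\in E$ satisfies*

$$
\|Wu\|_q\le K\|u\|_2,\qquad \|(Wu)^+\|_2\le\kappa\|u\|_2. \tag{4}
$$

*(b) If $k$ is fixed, then $N^{-1}\#\{i:(Wu)_i\ge\theta\}-p_\phi(\|u\|_2^2)$ tends to zero in probability, uniformly in $u\in E$.*

Each step of (1) is one more probe. So Lemma 2 applies to the spike counts over time intervals $I$,

$$
n(I)=\sum_{t\in I}s(t).
$$

Let $M(I)$ and $M^*(I)$ be the maxima of $Wn(J)$ and of $|Wn(J)|$ over the initial segments $J$ of $I$, including the empty one. For the perfect integrator,

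$$
\theta\,n(I)\le\theta+M(I). \tag{5}
$$

Indeed, the charge received between the start of $I$ and the first spike in $I$ is nonnegative. The charge received between two consecutive spikes is at least $\theta$.

## 4 Average number of spikes

### 4.1 Below the threshold

**Theorem 1.** *Consider perfect integrators with $\phi<\sqrt2\,\theta$, and let $0<\alpha<1$. There is $C=C(\phi/\theta,\alpha)$ such that, for every stimulation using at most $N^\alpha$ probes, with high probability*

$$
\sum_{0\le t\le N^\alpha}X_t\le CN.
$$

*Proof.* Rescale so that $\theta=1$, and choose $\kappa\in(\phi/\sqrt2,1)$. Let $E$ be spanned by the probes and the vectors $s(t)$, $t\le N^\alpha$. We work on the event (4), where the argument is deterministic.

We use the inequality of Móricz (1976, Theorem 1). Let $q>2$, and suppose that $\|\sum_{t\in I}\zeta_t\|_q\le g(I)^{1/2}$ for all intervals $I$, where $g$ is superadditive on adjacent intervals. Then the largest absolute partial sum over $I$ obeys the same bound, up to a factor depending only on $q$.

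Take $\zeta_t=h_i(t)$, with $i$ uniformly distributed. The function $\|n(I)\|_2^2$ is superadditive because counts are nonnegative. Hence, for a constant $K'$,

$$
\|M^*(I)\|_q\le K'\|n(I)\|_2. \tag{6}
$$

If $\|n(I)\|_2\ge1$, then (5) and (6) give $\|n(I)\|_q\le(1+K')\|n(I)\|_2$. Hölder's inequality between the exponents $1$ and $q$ then gives $\|n(I)\|_1\ge\delta\|n(I)\|_2$, with $\delta=\delta(K',q)>0$.

Cut time into consecutive blocks, closing each block as soon as its count has $\|n\|_2\ge1$. Since $\|s(t)\|_2\le1$, every complete block satisfies

$$
\delta\le\|n\|_1\le\|n\|_2\le2.
$$

It suffices to bound the number of complete blocks.

Suppose there are at least $m^L$ of them. We find a scale of almost linear growth by coarse differentiation (see Eskin et al., 2012). For $0\le l\le L$, split the first $m^L$ blocks into consecutive groups of $m^l$. Pick one block uniformly, and let $f_l$ be $m^{-l}$ times the count of its group at level $l$. This is a reversed martingale, so

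$$
\sum_{l<L}\mathbb E\|f_l-f_{l+1}\|_2^2\le\mathbb E\|f_0\|_2^2\le4.
$$

Thus there is a group $I$ of some level $l+1$, with subgroups $J_1,\dots,J_m$, such that the vectors $d_j=n(J_j)-n(I)/m$ satisfy

$$
\sum_j\|d_j\|_2\le2m^{l+1}/\sqrt L.
$$

An initial segment of $I$ consists of some whole subgroups and an initial segment of the next one. Therefore

$$
M(I)\le(Wn(I))^++\sum_j|Wd_j|+\max_jM^*(J_j). \tag{7}
$$

By (6), the last term has $q$-norm at most $2K'm^{l+1/q}$. Combining (4), (5) and (7),

$$
(1-\kappa)\|n(I)\|_2\le1+2Km^{l+1}/\sqrt L+2K'm^{l+1/q}.
$$

But $\|n(I)\|_2\ge\|n(I)\|_1\ge\delta m^{l+1}$. We obtain

$$
(1-\kappa)\delta\le m^{-1}+2KL^{-1/2}+2K'm^{1/q-1},
$$

which is false for large constants $m$ and $L$. The theorem holds with $C=2m^L+1$. ∎

### 4.2 Above the threshold

Put $\omega(x)=\sqrt x\,\bigl(1+2\sqrt{\log(1/x)}\bigr)$. This function increases on $(0,1/e]$ and tends to $0$ at $0$.

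**Theorem 2.** *Let $0<\gamma\le1$ and $b\in[0,\infty]$. Suppose that some $\xi\in(0,1/e]$ satisfies*

$$
\frac\theta\phi\left(1+\sqrt{\frac{1-\gamma^2}{\xi}}\right)+\omega(\xi)<\frac1{\sqrt2}. \tag{8}
$$

*Then there is a steady state with activity $x^\star\ge\xi$. Moreover, for every $T$ and $\eta>0$ there is a stimulation, using a number of probes independent of $N$, such that with high probability*

$$
\max_{0\le t\le T}\,|X_t/N-x^\star|\le\eta.
$$

For every $\phi>\sqrt2\,\theta$, condition (8) holds with a small $\xi$ when $\gamma=1$. It then holds for all $\gamma$ close enough to $1$.

We first solve a regularized problem. It describes a network with a finite floor whose weights are slowly renewed.

**Lemma 3.** *Assume (8), and let $b<\infty$. For every $\lambda<1$ close enough to $1$, equation (2) has a stationary solution with $\mathbb Es_0>\xi$ and with $h$ centered Gaussian of covariance $\phi^2\lambda^{|t|}\mathbb Es_0s_t$. In this solution, $V_t$ is a function of $(h_u)_{u<t}$, and $h$ has a spectral density bounded away from zero.*

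*Proof.* Let $\mathcal K$ be the set of pairs $(y,\rho)$, where $y\in[\xi,1]$ and $\rho$ is a positive semidefinite sequence on $\mathbb Z$ with $\rho_0=1$ and $\rho_t\ge0$. This set is convex, and compact in the product topology.

Given $(y,\rho)$, let $h$ be centered Gaussian with covariance $\phi^2y\lambda^{|t|}\rho_t$. Its spectral measure is a convolution with a Poisson kernel, so it has a density bounded away from zero. Thus $h$ is ergodic, and $h_t$ has positive variance given its past.

The event $h_t>\theta+b$ forces a spike at time $t+1$, whatever the earlier potential. It occurs arbitrarily far in the past. So (2) has a unique solution, which is stationary and is a function of the past inputs. Its activity $x=\mathbb Es_0$ is positive.

Almost surely no $V_t$ equals $\theta$. Hence $(s_0,s_t)$ is a locally constant function of $h$ at almost every $h$. By the continuous mapping theorem,

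$$
(y,\rho)\longmapsto\bigl(\max(x,\xi),\ (\mathbb Es_0s_t/x)_t\bigr)
$$

is a continuous map of $\mathcal K$ into itself. It has a fixed point by the Schauder–Tychonoff theorem. It remains to show that $x>\xi$ there.

Suppose that $x\le\xi$. Then $h_0$ has standard deviation $\sigma=\phi\sqrt\xi$. For an integer $\tau\ge1$, put

$$
Y=\sum_{j=0}^{\tau-1}\gamma^jh_{-1-j},\qquad A=\sum_{j=0}^{\tau-1}\gamma^js_{-j},\qquad B=\sum_{j=0}^{\tau-1}\gamma^jV_{-j}s_{-j}.
$$

The variable $U_t=R_b(V_t)$ lies in $[-b,\theta)$ and satisfies $U_t\ge\gamma U_{t-1}+h_{t-1}-V_ts_t$. Iterating gives

$$
Y^+\le B+\theta+\gamma^\tau b. \tag{9}
$$

Since $\rho_t=\mathbb Es_0s_t/x\ge0$, we also have

$$
\|Y\|_2^2\ge\frac{\lambda^\tau\sigma^2}{x}\|A\|_2^2,\qquad \|Y\|_2^2\ge\sigma^2\sum_{j<\tau}\gamma^{2j}. \tag{10}
$$

We next bound the charge lost in resets. Put $\ell=2\sigma\sqrt{\log(1/x)}$. From $V_t\le\theta+h_{t-1}$ we get

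$$
V_ts_t\le(\theta+\ell)s_t+(h_{t-1}-\ell)^+.
$$

The bound $\mathbb E[((Z-u)^+)^2]\le e^{-u^2/2}$, valid for $u\ge0$, gives $\|(h_0-\ell)^+\|_2\le\sigma x$. Since $x\sum_{j<\tau}\gamma^j=\mathbb EA\le\|A\|_2$,

$$
\|B\|_2\le(\theta+\ell+\sigma)\|A\|_2. \tag{11}
$$

Take norms in (9) and divide by $\|Y\|_2=\sqrt2\,\|Y^+\|_2$. With (10), (11) and $x\le\xi$, this gives

$$
\frac1{\sqrt2}\le\lambda^{-\tau/2}\left(\frac\theta\phi+\omega(\xi)\right)+\frac{\theta+\gamma^\tau b}{\sigma\left(\sum_{j<\tau}\gamma^{2j}\right)^{1/2}}.
$$

As $\tau\to\infty$, the last term tends to $(\theta/\phi)\sqrt{(1-\gamma^2)/\xi}$, also when $\gamma=1$. Choosing $\tau$ large and then $\lambda$ close to $1$ contradicts (8). ∎

The bound $\xi$ depends on neither $b$ nor $\lambda$, so the activity survives when the regularization is removed. Appendix B takes this limit, and Appendix C constructs the stimulation. Together they complete the proof of Theorem 2.

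## 5 Analysis

### 5.1 The perfect integrator

In a steady state, let $r$ and $z$ be the time averages of $s_t$ and $h_t$. They are the firing rate and the mean input of a randomly chosen neuron.

**Theorem 3.** *Perfect integrators have an active steady state if and only if $\phi>\sqrt2\,\theta$. In every such state, $\mathbb P(r=0)\ge1/2$.*

*Write $\phi^2=2\theta^2(1+\varepsilon)$. For $0<\varepsilon\le1$, every steady state has $x\le31\sqrt\varepsilon$. For small $\varepsilon$, some steady state has $x\ge c\,\varepsilon^2/\log(1/\varepsilon)$, with $c>0$ absolute. Along any family of active steady states with $\varepsilon\to0$, the ratio $r/x$ converges in law to $\sqrt{2\pi}\,Z^+$.*

*Proof.* Existence and the lower bound follow from (8). For the rest, take $\theta=1$ and an active steady state, with no assumption yet on the sign of $\varepsilon$.

Let $o$ be the time average of the overshoot $(V_t-1)s_t\in[0,h_{t-1}^+]$. By (3), $z$ is centered Gaussian with variance $\phi^2\mathbb Er^2$. On $\{r>0\}$, summing (2) between spikes gives $z=r+o$. On $\{r=0\}$ there is almost surely no spike, so $o=0$. Hence

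$$
D:=z^+-r\ge o\ge0,
$$

and in particular $\mathbb P(r=0)\ge1/2$. Expanding $\mathbb E(r+D)^2=\frac12\phi^2\mathbb Er^2$ gives

$$
2\,\mathbb E\,rD+\mathbb ED^2=\varepsilon\,\mathbb Er^2. \tag{12}
$$

By recurrence, a spike at time $0$ has a predecessor, at some time $-l$. Then $V_0=h_{-l}+\dots+h_{-1}$. Each of these countably many sums is a nondegenerate Gaussian, so the overshoot is almost surely positive. Therefore $\mathbb ED>0$, and (12) forces $\varepsilon>0$.

Equation (12) also gives $\|z^+-r\|_2\le\sqrt\varepsilon\,\|z^+\|_2$. Since $\mathbb EZ^+=1/\sqrt{2\pi}$, the limit law follows.

Now let $\varepsilon\le1$. Then $\mathbb Er^4\le\mathbb E(z^+)^4\le24(\mathbb Er^2)^2$. Hölder's inequality $(\mathbb Er^2)^3\le x^2\,\mathbb Er^4$ gives $\mathbb Er^2\le24x^2$.

Put $l_0=\lceil4/x\rceil\le5/x$. Each of the following events has probability at most $x/4$.

- We have $s_0=1$ and $r<x/4$. Its probability equals $\mathbb E[r;\,r<x/4]$.
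- We have $s_0=1$ and no spike in the previous $l_0$ steps. Indeed, $l_0$ consecutive translates of this event are disjoint.
- Some sum $h_{-l}+\dots+h_{-1}$ with $l\le l_0$ lies in $[1,1+x^2/5]$. Indeed, a centered Gaussian density is at most $1/\sqrt{2\pi e}<1/4$ on $[1,\infty)$.

So with probability at least $x/4$ there is a spike at time $0$ with $r\ge x/4$ and overshoot at least $x^2/5$. It follows that

$$
\mathbb E\,rD\ge\mathbb E\,ro=\mathbb E[r(V_0-1)s_0]\ge x^4/80.
$$

By (12), $x^4/40\le24\varepsilon x^2$, so $x\le31\sqrt\varepsilon$. ∎

Thus the steady activity appears without a jump, although the weights are Gaussian.

### 5.2 Leaky neurons

By Theorem 2, a criterion $\phi<c\,\theta$ that excludes active steady states for every leak must have $c\le\sqrt2$. Without a floor, one can take $c=1$.

**Proposition 1.** *If $b=\infty$ and $\gamma<1$, an active steady state requires $\phi\ge\theta$.*

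*Proof.* Define $Y,A,B$ as in Lemma 3, with $\tau=\infty$. Let $Y_t,B_t$ be their time translates. Without a floor, $R_\infty(V_t)=Y_t-B_t$, so $B_t=Y_t$ at every spike. If $t\le0$ is the last spike, then

$$
B=\gamma^{-t}B_t=\sum_{u<t}\gamma^{-1-u}h_u.
$$

If there is no such spike, $B=0$. In both cases, $B$ is at most the positive part of the supremum of these partial sums, whose total is $Y$.

Gaussian variables with nonnegative covariances are associated (Pitt, 1982). For finitely many centered, square-integrable associated variables, the second moment of the largest partial sum is at most the variance of the total (Newman & Wright, 1981, Theorem 2). Truncating the series and passing to the limit, we get

$$
\theta\|A\|_2\le\|B\|_2\le\|Y\|_2=\phi\|A\|_2.\qquad∎
$$

## 6 Results and comparison

The SBM prediction for $x_t=\mathbb EX_t/N$ can be written

$$
x_{t+1}=\sum_{k=0}^tw_{k,t}\,p_\phi(u_{k,t}),\qquad u_{k,t}=\sum_{i=k}^t\beta^{t-i}x_i,\qquad w_{k,t}=\hat x_k\prod_{m=k}^{t-1}\bigl(1-p_\phi(u_{k,m})\bigr). \tag{13}
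$$

Here $\hat x_0=1$, and $\hat x_k=x_k$ for $k\ge1$. One takes $\beta=\gamma$ without a floor and $\beta=\gamma/2$ with a floor at zero. By induction, $\sum_kw_{k,t}=1$. In this section $\gamma=\theta=1$.

### 6.1 Asymptotic activity

Without a floor, $p_\phi(u_{k,m})\ge p_\phi(x_k)$. So if $x_0>0$, we have $\sum_{t\ge k}w_{k,t}p_\phi(u_{k,t})=\hat x_k$ for every $k$. Summing over $k$ gives $\sum_{t\ge1}x_t=1+\sum_{t\ge1}x_t$. The recursion therefore predicts infinitely many spikes per neuron at every coupling. Theorem 1 shows that this is false in the large-network limit for all $\phi<\sqrt2$.

With a floor at zero, $\bar x=\limsup x_t$ satisfies

$$
\bar x\le p_\phi(2\bar x)\le0.34\,\phi^2\bar x,
$$

because $\max_{u\ge0}u^2Q(u)=0.1657\ldots$ So (13) predicts death from every $x_0$ when $\phi\le1.7$. Yet Theorem 2 provides active states on all of $(\sqrt2,1.7]$, and finite networks can be placed in them. This range overlaps the interval from $1.5$ to $2$ where SBM observed a discrepancy. We do not prove that their stimulations reach these states.

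### 6.2 A random stimulation

For a weaker stimulation than those SBM simulated, the recursion fails completely under their own protocol.

**Proposition 2.** *Let $\gamma=\theta=1$, $b=0$, $x_0=0.01$ and $3.5\le\phi\le3.8$. Then (13) gives $x_t\le0.01\cdot0.93^t$. In the network, for every fixed $t$, with high probability*

$$
X_t+X_{t+1}+\dots+X_{t+4}\ge0.024\,N.
$$

*Proof.* The function $u^2Q(u)$ decreases for $u\ge\sqrt2$, since $uQ(u)$ is smaller than the normal density. So $p_\phi(y)/y$ increases on $(0,0.01]$, where it is at most $100\,Q(2.63)<0.43$. By (13), $u_{0,t+1}\le u_{0,t}/2+p_\phi(u_{0,t})$. Induction gives $x_t\le u_{0,t}\le0.01\cdot0.93^t$.

In the network, $R_0\ge0$. A neuron that receives a total charge of at least $1$ during $I$ must therefore fire during the shifted interval $I+1$. Put $m(I)=\|n(I)\|_1$. Counts are integers, so $\|n(I)\|_2^2\ge m(I)$. For each fixed $I$, Lemma 2(b) gives, in probability,

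$$
m(I+1)\ge p_\phi(m(I))-o(1). \tag{14}
$$

For $\phi\ge3.5$ we have the following bounds.

| $y$ | 0.010 | 0.012 | 0.014 | 0.017 | 0.024 |
|---|---|---|---|---|---|
| $p_\phi(y)$ exceeds | 0.002 | 0.004 | 0.007 | 0.014 | 0.032 |

Apply (14) successively to $[0,0]$, $[0,1]$, $[0,2]$ and $[0,3]$, adding $X_0/N\to0.01$ each time. We get $m([0,4])>0.024$ with high probability. The last column carries this bound to each later window. ∎

This interval of failure does not shrink as $N$ grows.

## 7 Generalization

### 7.1 Positive mean

Let the weights have mean $\mu/N$, with $\mu\ge0$. In a steady state, $h_t$ then has mean $\mu x$, and (3) gives its covariance. For $j=1,2$, put $\nu_j(a)=\|(a+Z)^+\|_j$. Define $a\ge0$ and $\Lambda$ by

$$
\frac{a\,\nu_2(a)}{\nu_1(a)}=\frac\mu\phi,\qquad \Lambda(\mu,\phi)=\phi\,\nu_2(a).
$$

Both $a/\nu_1(a)$ and $\nu_2(a)$ increase, and their product runs from $0$ to $\infty$. So $a$ exists and is unique. Note that $\Lambda(0,\phi)=\phi/\sqrt2$. The condition $\Lambda=\theta$ is the static mean field equation of an undriven threshold-linear network (Kadmon & Sompolinsky, 2015).

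**Theorem 4.** *Let $\gamma=1$ and $\mu\ge0$. If $\Lambda<\theta$ and $b=\infty$, the conclusion of Theorem 1 holds, with $C$ depending also on $\mu/\theta$. If $\Lambda>\theta$, the conclusions of Theorem 2 hold for some $\xi>0$ and every $b$.*

*Proof.* Write $\nu_j=\nu_j(a)$. The norm $\|(m+vZ)^+\|_j$ is nondecreasing in $m$ and in $v\ge0$. Also $\mu\nu_1+\phi\nu_2Z=\Lambda(a+Z)$, so

$$
\|(\mu\nu_1+\phi\nu_2Z)^+\|_j=\Lambda\nu_j. \tag{15}
$$

Suppose $\Lambda<\kappa<\theta$. Use the norm $\|u\|_*=\max_j\|u\|_j/\nu_j$, which is monotone on nonnegative vectors and equivalent to $\|\cdot\|_2$ uniformly in $N$. By (A.2), with high probability every nonnegative $u\in E$ satisfies

$$
\|(Wu)^+\|_j\le\bigl\|(\mu\|u\|_1+\phi\|u\|_2Z)^+\bigr\|_j+o(1)\|u\|_2.
$$

With (15), this gives $\|(Wu)^+\|_*\le\kappa\|u\|_*$. The first bound in (4) holds with $K+\mu$. The proof of Theorem 1 now applies, taking the norm $\|\cdot\|_*$ in (7).

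Suppose $\Lambda>\theta$, and choose $\xi\in(0,1/e]$ with $\theta+\mu\xi+\phi\,\omega(\xi)<\Lambda$. In Lemma 3, give $h$ the mean $\mu y$. At a fixed point with $x\le\xi$, the variable $Y$ has mean $\mu(\xi/x)\|A\|_1$. Its variance obeys the two bounds in (10). Choose $j$ minimizing $\|A\|_j/\nu_j$. Then (15) and these bounds give

$$
\|Y^+\|_j\ge\lambda^{\tau/2}\sqrt{\xi/x}\,\Lambda\|A\|_j,\qquad \|Y^+\|_j\ge\sigma\sqrt{\tau/(2\pi)}.
$$

The proof of (11) gives $\|B\|_j\le(\theta+\mu\xi+\ell+\sigma)\|A\|_j$. So (9) implies

$$
1\le\lambda^{-\tau/2}\,\frac{\theta+\mu\xi+\phi\,\omega(\xi)}\Lambda+\frac{\theta+b}\sigma\sqrt{\frac{2\pi}\tau}.
$$

This is false for $\tau$ large and $\lambda$ close to $1$.

Appendix B applies as written. In Appendix C, apply the construction to the centered parts of $W$ and $h$. The remaining input $\mu\|\hat s(t)\|_1$ converges to the mean of $h_t$ by the law of large numbers, so (C.1) still holds. ∎

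### 7.2 Stimulations that know the outgoing weights

The restriction on the stimulation in Theorem 1 cannot be dropped.

**Proposition 3.** *For perfect integrators with centered weights, there are $\phi<\sqrt2\,\theta$ and $x>0$ with the following property. For every $T$, with high probability some initial state gives $X_t\ge xN$ for all $t\le T$.*

*Proof.* We silence the most inhibitory neurons. Represent the weights as

$$
W=W'+N^{-1}\mathbf 1(c-c')^{\mathsf T}.
$$

Here $W'$ has the law of $W$ and has column sums $c'$. The vector $c$ is independent of $W'$, with independent $\mathcal N(0,\phi^2)$ entries. This is valid because the mean of a Gaussian column is independent of the deviations from it.

Fix $y>0$, and let $S$ consist of the $\lfloor(1-Q(y))N\rfloor$ indices with the largest $c_j$. Then

$$
N^{-1}\sum_{j\in S}c_j\to\mu:=\phi\,e^{-y^2/2}/\sqrt{2\pi}.
$$

The submatrix $W'_{SS}$ has coupling $\phi'=\phi\sqrt{1-Q(y)}$, up to a negligible factor $1+O(1/N)$.

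As $y\to\infty$, the parameter $a$ attached to $(\mu,\phi')$ is of order $e^{-y^2/2}$, so $Q(y)=o(a)$. By convexity, $\nu_2(a)^2\ge\frac12+a\sqrt{2/\pi}$. Hence $\Lambda(\mu,\phi')>\phi/\sqrt2$ for a large fixed $y$. By homogeneity, $\Lambda(\mu,\phi')>\theta$ for some $\phi<\sqrt2\,\theta$.

Start the neurons outside $S$ at potential $-N$. With high probability all inputs are at most $3\phi\sqrt N$, so these neurons stay silent until time $T$. On $S$, run the construction of Theorem 4 with the centered matrix $W'_{SS}$, and extend $\hat s(t)$ by zero.

It remains to check (C.1) on $S$. Given $c$, the $\hat s_j(t)$, $j\in S$, are independent copies of $s_0$. So $N^{-1}\langle c,\hat s(t)\rangle\to\mu\,\mathbb Es_0$, which is the required mean input.

The term $N^{-1}\langle c',\hat s(t)\rangle$ is the average of the coordinates of $W'\hat s(t)$, and it is negligible. Indeed, the rows outside $S$ are independent of $\hat s(t)$, and the coordinates inside $S$ are negligibly far from independent centered variables. The last step of Appendix C then applies. ∎

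## 8 Discussion

The independence of successive charges discards the effect that decides the fate of a perfect integrator. Frozen weights give each neuron a persistent mean input, and the neuron converts the positive part of this input into spikes. Rectification keeps half of the second moment, which accounts for the factor $\sqrt2$. The charge lost in overshoots becomes negligible at low activity, so it does not move the threshold.

Several questions remain open. Theorem 1 bounds the number of spikes but does not give a last spike. Theorem 2 takes $N\to\infty$ before $T\to\infty$, and proves neither stability nor ignition by a stimulation independent of the weights. The two bounds on the onset in Theorem 3 do not match, and we expect the order $\varepsilon^2$. Finally, without a floor, the best constant excluding active steady states for all leaks lies between $1$ and $\sqrt2$, and we have not determined it.

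## Appendix A. Inputs along probed directions

*Proof of Lemma 1.* Condition on the auxiliary randomness and on the first $j-1$ products. Suppose inductively that $G$, restricted to the orthogonal complement of $y_1,\dots,y_{j-1}$, is still standard Gaussian. The vector $y_j$ is now fixed. So $Gy_j$ is standard normal, and it is independent of the restriction of $G$ to the next orthogonal complement. This continues the induction. ∎

*Proof of Lemma 2.* Orthonormalize the probes in order, taking an arbitrary new direction when a probe is redundant. By Lemma 1, there is an $N\times k$ standard Gaussian matrix $\Gamma$ such that every $u\in E$ satisfies $Wu=\phi\Gamma a$, for some $a$ of Euclidean norm $|a|=\|u\|_2$. Part (b) is then the Glivenko–Cantelli theorem for half-spaces of $\mathbb R^k$.

For part (a) we use the Chevet–Gordon comparison (Gordon, 1985). Let $\mathcal D$ be a compact subset of the Euclidean unit ball of $\mathbb R^N$. For $w,w'\in\mathcal D$ and unit vectors $a,a'$,

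$$
|w\otimes a-w'\otimes a'|^2=|w-w'|^2+\langle w,w'\rangle|a-a'|^2\le|w-w'|^2+|a-a'|^2.
$$

Let $g$ be standard normal in $\mathbb R^N$ and let $c\in\mathbb R$. The Sudakov–Fernique inequality, for processes with equal means, gives

$$
\mathbb E\sup_{|a|=1,\,w\in\mathcal D}\langle w,c\mathbf 1+\Gamma a\rangle\le\mathbb E\sup_{w\in\mathcal D}\langle w,c\mathbf 1+g\rangle+\sqrt k. \tag{A.1}
$$

The supremum on the left is a $1$-Lipschitz function of $\Gamma$, so its variance is at most $1$.

Take $c=0$, and let $\mathcal D$ be the unit ball dual to the unnormalized $\ell^q$ norm. Both terms on the right of (A.1) are $O(N^{1/q})$. This proves the first bound in (4).

Now let $\mathcal D$ be $[0,N^{-1/2}]^N$, or the nonnegative part of the Euclidean ball. Since $k=o(N)$, with high probability

$$
\sup_{|a|=1}\|(c\mathbf 1+\Gamma a)^+\|_j\le\|(c+Z)^+\|_j+o(1),\qquad j=1,2. \tag{A.2}
$$

Both norms are $1$-Lipschitz in $c$, so this is uniform for bounded $c$. The case $c=0$, $j=2$ gives the second bound in (4). ∎

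## Appendix B. Removing the regularization

Put $b_n=b$ if $b<\infty$, and $b_n=n$ otherwise. Choose $\lambda_n\to1$ so that Lemma 3 applies to $(b_n,\lambda_n)$.

In these solutions the inputs have bounded variance, and $V_t\le\theta+h_{t-1}$. Their laws are therefore tight when potentials take values in $[-\infty,\infty)$. If $b<\infty$, then $V_t\ge h_{t-1}-b$. If $\gamma<1$, then $|V_t|\le\sum_j\gamma^j|h_{t-1-j}|$. In these two cases the potentials are tight in $\mathbb R$.

Pass to a weakly convergent subsequence. The limit is stationary, its input is Gaussian and satisfies (3), and its activity $x^\star$ is at least $\xi$. The following closed conditions also pass to the limit:

- if $s_t=1$, then $V_t\ge\theta$ and $V_{t+1}=h_t$;
- if $s_t=0$, then $V_t\le\theta$ and $V_{t+1}=\gamma\max(V_t,-b)+h_t$.

To obtain (2), it remains to show that $\mathbb P(V_0=\theta)=0$. On this event, Poincaré recurrence almost surely gives $k\ge1$ with $V_{-k}=\theta$. Go back to the last time in $[-k,-1]$ at which the neuron was reset or raised to the floor, or to $-k$ if there is none. Then

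$$
V_0=\gamma^lv+\sum_{j=0}^{l-1}\gamma^jh_{-1-j}
$$

for some $l\ge1$ and some finite $v\in\{0,-b,\theta\}$. There are countably many such expressions. Each is Gaussian with variance at least $\phi^2x^\star$, because all covariances are nonnegative. Almost surely none of them equals $\theta$. So the limit is a steady state.

## Appendix C. Preparing the finite network

We feed orthogonalized spike vectors to the matrix, so that it returns the innovations of the desired input. Orthogonal increments are used in a related way in incremental message passing (Montanari, 2019).

**Exact copies of a regularized state.** Fix $T$ and one of the regularized solutions of Appendix B, with parameter $\lambda=\lambda_n$. Its input has a spectral density bounded away from zero. By the Szegő–Kolmogorov theorem, its Wold decomposition has no deterministic part:

$$
h_t=\sum_{j\ge0}c_je_{t-j},
$$

where the normalized innovations $e_t$ are independent standard normal variables. Hence $V_t=F(e_{t-1},e_{t-2},\dots)$ for a measurable function $F$.

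Fix $L$, and put $d=L+T+1$. Choose unit vectors $a_t\in\mathbb R^d$, for $-L\le t\le T$, with $\langle a_t,a_u\rangle=\lambda^{|t-u|}$ and $a_0=(1,0,\dots,0)$. Let $W^{(1)}=W$, and let $W^{(2)},\dots,W^{(d)}$ be auxiliary independent copies. Put

$$
G=\frac{\sqrt N}\phi\,[W^{(1)},\dots,W^{(d)}],\qquad W_t=\sum_ja_{t,j}W^{(j)}.
$$

For $t<-L$, draw auxiliary independent standard normal vectors $\hat e(t)\in\mathbb R^N$. Then, for $t=-L,\dots,T$, proceed as follows.

1. Set $\hat V_i(t)=F(\hat e_i(t-1),\hat e_i(t-2),\dots)$ and $\hat s_i(t)=\mathbf 1\{\hat V_i(t)\ge\theta\}$.
2. Set $v_t=\phi N^{-1/2}a_t\otimes\hat s(t)$, so that $Gv_t=W_t\hat s(t)$.
3. Obtain $y_t$ by orthonormalizing $v_t$ against the previous $y_u$, taking an arbitrary new direction in the degenerate case. Set $\hat e(t)=Gy_t$.

Each round uses one probe of $W$. The stimulation is $V(0)=\hat V(0)$, which uses $L$ probes. The later rounds serve only for the proof.

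By Lemma 1, all the $\hat e_i(t)$ are independent standard normal variables. Put $\hat h(t)=\sum_jc_j\hat e(t-j)$. The triples $(\hat V_i,\hat s_i,\hat h_i)$ are then exactly independent copies of the regularized solution, up to time $T$.

**The matrix reproduces the input.** By the law of large numbers,

$$
\langle v_t,v_u\rangle\to\phi^2\lambda^{|t-u|}\mathbb Es_ts_u=\operatorname{Cov}(h_t,h_u).
$$

The limit matrix is positive definite. So the coefficients of $v_t$ in the basis $(y_u)$ converge to its Cholesky coefficients $c^L_{tu}$. Setting $c^L_{tu}=0$ for $u<-L$, we get, in probability,

$$
\|W_t\hat s(t)-\hat h(t)\|_2^2\to\sum_{u\le t}(c^L_{tu}-c_{t-u})^2.
$$

Now $c^L_{tu}=\mathbb E\,h_te^L_u$, where $e^L_u$ is the normalized innovation of $h_u$ given $h_{-L},\dots,h_{u-1}$. As $L\to\infty$, we have $e^L_u\to e_u$ in $L^2$, so $c^L_{tu}\to c_{t-u}$. Both coefficient sequences have squared norm $\operatorname{Var}h_0$, so they converge in $\ell^2$. Choose $L=L_n$ so that the displayed limit is at most $1/n$ for $0\le t\le T$.

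With high probability, $\|W\|_{\rm op}\le3\phi$ and $\|W_t-W\|_{\rm op}\le3\phi\sqrt{2(1-\lambda_n^t)}$ for $0\le t\le T$. Call a quantity *negligible* if, for every $\eta>0$ and all large $n$, its absolute value is at most $\eta$ with high probability. We have shown that

$$
\|W\hat s(t)-\hat h(t)\|_2\ \text{ is negligible for }0\le t\le T. \tag{C.1}
$$

**Comparison with the true dynamics.** Run (1) from $V(0)=\hat V(0)$, and put

$$
\Delta_t=\|\arctan V(t)-\arctan\hat V(t)\|_1.
$$

We show by induction that $\Delta_t$ is negligible for $t\le T$, starting from $\Delta_0=0$.

By Appendix B, the limiting law of $(V_t,h_t)$ is carried by

$$
\Omega=\bigl([-\infty,\infty)\setminus\{\theta\}\bigr)\times\mathbb R.
$$

So for every $\eta>0$ there is a compact subset of $\Omega$ which, for large $n$ and with high probability, contains all but $\eta N$ of the pairs $(\hat V_i(t),\hat h_i(t))$.

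If $\Delta_t$ is negligible, it follows that $\|s(t)-\hat s(t)\|_2$ is negligible. By (C.1) and the bound on $\|W\|_{\rm op}$, so is $\|h(t)-\hat h(t)\|_2$. The map

$$
(v,h,b')\mapsto\arctan\bigl(\gamma R_{b'}(v)+h\bigr)
$$

is continuous on $\Omega\times[0,\infty]$, hence uniformly continuous near each compact subset. Since $b_n\to b$, the quantity $\Delta_{t+1}$ is negligible. This completes the induction.

Finally, $\|\hat s(t)\|_1$ converges to the activity of the $n$th regularized solution, and these activities tend to $x^\star$. Hence $X_t/N-x^\star$ is negligible for $0\le t\le T$. Fixing a large $n$ completes the proof of Theorem 2. ∎
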